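# Wavelet Estimation of Copulas for Time Series: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morettin, Toloi, Chiann and de Miranda (2011) introduced a linear wavelet estimator of the copula of a multivariate time series. Their main theorem is its pointwise consistency, of which we give a short elementary proof. We assume that the wavelets are bounded and compactly supported, that the observations share a square integrable density, and that a covariance condition, implied by the original one, holds for each basis function. The estimator then converges in mean, uniformly on the open unit cube, whenever all the scales tend to infinity, at any rate. The original smoothness assumption on the distribution is not needed.

**KEYWORDS:** consistency, copula, Glivenko–Cantelli theorem, time series, wavelet estimators

## 1 Introduction

The dependence among the components of a random vector is described by its copula, which is the joint distribution function evaluated at the marginal quantiles. Estimators of the joint and marginal densities therefore lead, by integration and inversion, to an estimator of the copula. For time series, this construction was studied by Fermanian and Scaillet (2003) with kernels, and by Morettin, Toloi, Chiann and de Miranda (2011), henceforth MTCM, with wavelets.

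The main result of MTCM, their Theorem 5, says that the wavelet copula estimator is consistent at each point. It rests on their Theorem 4, the uniform consistency of the estimated distribution function. Their argument sums the bias over the discarded scales, controls all the retained coefficients simultaneously, and then proves that the estimated quantiles converge.

In this paper we prove both theorems without any of these three steps. We use bounded, compactly supported wavelets, a common square integrable density, a covariance condition on each basis function, and scales tending to infinity. All of this is part of the setting of MTCM.

The idea is that the contribution of one observation to the estimated distribution function at $\mathbf x$ is bounded, and is exactly the usual indicator unless the observation lies near the boundary of $(-\infty,\mathbf x]$. The error is thus controlled by the empirical distribution function on a finite grid which does not depend on the scales. All that is needed from probability is a weak law of large numbers at the grid points.

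Section 2 collects the facts on copulas and wavelets that we use, and Section 3 discusses earlier work. The estimators are defined in Section 4, and the results are stated in Section 5. Section 6 has some further remarks. The proofs are in the Appendix.

## 2 Background

Inequalities between vectors are read coordinatewise, and d.f. stands for distribution function.

### 2.1 Copulas

A copula is the d.f. of a vector $\mathbf U=(U_1,\dots,U_d)$ whose components are uniform on $[0,1]$. By the theorem of Sklar (1959), a d.f. $F$ with continuous marginals $F_1,\dots,F_d$ has a unique copula $C$ such that

$$F(\mathbf x)=C(F_1(x_1),\dots,F_d(x_d)),\qquad \mathbf x\in[-\infty,\infty]^d. \tag{1}$$

The events $\{\mathbf U\le\mathbf u\}$ and $\{\mathbf U\le\mathbf v\}$ can differ only when some $U_i$ lies between $u_i$ and $v_i$. This gives the familiar inequality (see Nelsen, 2006)

$$|C(\mathbf u)-C(\mathbf v)|\le\sum_{i=1}^d|u_i-v_i|. \tag{2}$$

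### 2.2 Wavelets

Throughout, $\phi$ and $\psi$ are the father and mother wavelets of an orthonormal multiresolution analysis, and both are bounded and compactly supported. MTCM state the support condition in their Section 2.2 and use boundedness in their Appendix, where the supremum norms of the basis functions appear as finite constants. The Haar and Daubechies wavelets are examples.

Put $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, and define $\psi_{j,k}$ likewise. The closed spans $V_j$ of $\{\phi_{j,k}:k\in\mathbb Z\}$ increase, and their union is dense in $L_2(\mathbb R)$. The orthogonal projection onto $V_j$ has kernel

$$K_j(x,y)=\sum_k\phi_{j,k}(x)\phi_{j,k}(y)=2^jK_0(2^jx,2^jy).$$

The $\phi_{0,k}$, together with the $\psi_{j,k}$ for $0\le j\le n$, form a second orthonormal basis of $V_{n+1}$. Hence, almost everywhere,

$$\sum_k\phi_{0,k}(x)\phi_{0,k}(y)+\sum_{j=0}^{n}\sum_k\psi_{j,k}(x)\psi_{j,k}(y)=K_{n+1}(x,y). \tag{3}$$

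Let $\phi$ vanish outside an interval of length $L$. Then $K_0$ is bounded and vanishes for $|x-y|>L$. With $A=2L\sup|K_0|$, rescaling gives

$$K_j(x,y)=0\ \text{ if }|x-y|>L2^{-j},\qquad \int|K_j(x,y)|\,dx\le A. \tag{4}$$

We also need the standard identity (Härdle et al., 1998, Corollary 8.1)

$$\int K_j(x,y)\,dx=1\quad\text{for almost every }y. \tag{5}$$

To check it, note that the integral equals $w(2^jy)$, where $w(y)=\int K_0(x,y)\,dx$ has period one. For large $j$, the projection onto $V_j$ of the indicator of $[-1,2]$ equals $w(2^jy)$ on $[0,1]$. These projections converge to the indicator in $L_2$, so $\int_0^1(w(y)-1)^2dy=\int_0^1(w(2^jy)-1)^2dy\to0$. Thus $w=1$ almost everywhere.

## 3 Estimation for i.i.d. and time series data

We describe here the closest earlier work and the origin of the tools used below.

### 3.1 Estimation for i.i.d. data

The uniform consistency of integrated kernel density estimators goes back to Nadaraya (1964), Winter (1973) and Yamato (1973). It is known from this literature that the bandwidth need only tend to zero. Mason and Swanepoel (2013) give multivariate results that are uniform in the bandwidth.

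For wavelets, the closest work is that of Giné and Nickl (2009), on univariate i.i.d. samples. They write the estimator through $K_j$ and compare its integral with the empirical d.f. In the proof of their Lemma 2 they split the integrated kernel according to the support of $\phi$. We start from the same ideas. They continue with entropy bounds and exponential inequalities for independent variables, and obtain much finer conclusions, including a functional central limit theorem.

We continue instead with the quantile grid from the classical proof of the Glivenko–Cantelli theorem (van der Vaart, 1998, Theorem 19.1). Our last step, passing from d.f.'s to copulas through (2), is a standard device in the study of the empirical copula of Deheuvels (1979).

### 3.2 Estimation for time series data

Cosma et al. (2007) estimate densities and d.f.'s from dependent data with shape-preserving wavelets. Morettin et al. (2010) and Medina et al. (2020) expand the copula itself in a wavelet basis. These estimators differ from the one treated here. For the unsmoothed empirical d.f., Sangaré et al. (2019) give Glivenko–Cantelli theorems under covariance conditions.

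The only earlier proof of the theorem of MTCM known to us is their own. It applies Chebyshev's inequality to each retained coefficient and takes a union bound. If $g(T)$ denotes their bound on the variances of the coefficients and $J_1,\dots,J_d$ are the upper scales, that step needs $2^{\sum J_i}g(T)\to0$, a restriction absent from the statement. It also counts the retained coefficients as being of order $2^{\sum J_i}$, although on $\mathbb R^d$ each scale has infinitely many. Neither issue arises below.

## 4 Wavelet estimators

We observe $\mathbf X_t=(X_{1t},\dots,X_{dt})'$ for $t=1,\dots,T$. The process need not be stationary.

**Assumption 1.** *The vectors $\mathbf X_t$ have a common density $f\in L_2(\mathbb R^d)$.*

Let $F$ be their d.f., $F_i$ its marginals, which are continuous, and $C$ its copula. The empirical d.f. is $F_T(\mathbf x)=T^{-1}\sum_{t=1}^T I\{\mathbf X_t\le\mathbf x\}$.

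Let $\{\psi_\eta\}$ be the orthonormal basis of $L_2(\mathbb R^d)$ formed by the tensor products of $d$ factors, each of the form $\phi_{0,k}$ or $\psi_{j,k}$ with $j\ge0$. Write $j(\eta)$ for the vector of the scales of the factors. Given nonnegative integer scales $J=J(T)=(J_1,\dots,J_d)$, the estimators of MTCM are

$$\hat\beta_\eta=\frac1T\sum_{t=1}^T\psi_\eta(\mathbf X_t),\qquad \hat f_J=\sum_{j(\eta)\le J}\hat\beta_\eta\psi_\eta,\qquad \hat F_J(\mathbf x)=\int_{-\infty}^{\mathbf x}\hat f_J(\mathbf y)\,d\mathbf y.$$

For each sample, only finitely many terms of $\hat f_J$ are nonzero. The same construction in dimension one, applied to $X_{i1},\dots,X_{iT}$ with scale $J_i$, gives $\hat F_{i,J_i}$. For $\mathbf u\in(0,1)^d$, the copula estimator is

$$\hat C_J(\mathbf u)=\hat F_J(\hat{\mathbf x}),\qquad \hat x_i=\inf\{y\in\mathbb R:\hat F_{i,J_i}(y)\ge u_i\}.$$

Since the $X_{it}$ have densities, with probability one they avoid the exceptional values of $y$ in (3) and (5), at every scale. We work on this event. By (3),

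$$\hat F_J(\mathbf x)=\frac1T\sum_{t=1}^TW_t(\mathbf x),\qquad W_t(\mathbf x)=\prod_{i=1}^d\int_{-\infty}^{x_i}K_{J_i+1}(z,X_{it})\,dz, \tag{6}$$

and $\hat F_{i,J_i}(x_i)$ is the average over $t$ of the $i$-th factor. By (4), $|W_t(\mathbf x)|\le M:=A^d$.

## 5 Properties of the estimators

We write $J\to\infty$ to mean that $\min_iJ_i(T)\to\infty$ as $T\to\infty$. Sums over $t\ne s$ run over $1\le t,s\le T$. The only condition on serial dependence is the following.

**Assumption 2.** *For each fixed $\eta$,*

$$\limsup_{T\to\infty}\ \frac1{T^2}\sum_{t\ne s}\operatorname{Cov}\{\psi_\eta(\mathbf X_t),\psi_\eta(\mathbf X_s)\}\le0.$$

Both assumptions follow from those of MTCM. Our Assumption 1 is part of theirs. They further suppose that $(\mathbf X_t,\mathbf X_s)$ has a density $f_{t,s}$ for $t\neq s$, and their Assumption 3 is $\sup_\eta\sum_{t\ne s}\gamma^{(t,s)}_{\eta,\eta}=o(T^2)$, where

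$$\gamma^{(t,s)}_{\eta,\eta}=\iint\psi_\eta(\mathbf x)\psi_\eta(\mathbf y)\{f_{t,s}(\mathbf x,\mathbf y)-f(\mathbf x)f(\mathbf y)\}\,d\mathbf x\,d\mathbf y.$$

This integral is the covariance above, so their condition implies Assumption 2.

The first result carries the law of large numbers from the basis functions to indicators.

**Theorem 1.** *Under Assumptions 1 and 2, $E|F_T(\mathbf x)-F(\mathbf x)|\to0$ as $T\to\infty$, for each $\mathbf x\in[-\infty,\infty]^d$.*

From it we obtain the uniform consistency of the estimated d.f.

**Theorem 2.** *Under Assumptions 1 and 2, if $J\to\infty$, then*

$$\Delta_T:=\sup_{\mathbf x\in\mathbb R^d}|\hat F_J(\mathbf x)-F(\mathbf x)|\to0$$

*in mean, and hence in probability.*

The result for the copula follows.

**Theorem 3.** *Under Assumption 1, with probability one,*

$$\sup_{\mathbf u\in(0,1)^d}|\hat C_J(\mathbf u)-C(\mathbf u)|\le(d+1)\Delta_T.$$

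*If also Assumption 2 holds and $J\to\infty$, the left side tends to zero in mean, and hence in probability.*

Theorems 2 and 3 contain Theorems 4 and 5 of MTCM, respectively. Their Theorem 5 concerns a fixed $\mathbf u$. It also uses their Assumption 9, which asks that $F$ be Lipschitz and that each $F_i$ have a derivative bounded away from zero on bounded intervals. That assumption is not needed here.

## 6 Further remarks

Inequality (8) of the Appendix holds sample by sample, as soon as $\min_iJ_i$ exceeds a nonrandom level depending on the grid. Under Assumptions 1 and 2, the convergence in probability in Theorems 2 and 3 therefore extends to scales chosen from the data, provided that $\min_iJ_i\to\infty$ in probability.

If the process is strictly stationary and ergodic, Birkhoff's theorem gives $F_T(\mathbf x)\to F(\mathbf x)$ almost surely at each grid point. In that case, under Assumption 1 and for $J\to\infty$, the same inequality gives almost sure uniform convergence of $\hat F_J$ and $\hat C_J$.

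We have treated only linear estimators, and we make no claim about rates of convergence or limiting distributions.

## Appendix

**Proof of Theorem 1.** We extend the convergence from a dense set of functions, as in the usual proof of the mean ergodic theorem. For bounded measurable $g$, let

$$N_T(g)=E\Big|\frac1T\sum_{t=1}^Tg(\mathbf X_t)-\int gf\Big|.$$

This is a seminorm, and $N_T(g)\le2\int|g|f$. For each $\eta$,

$$N_T(\psi_\eta)^2\le\operatorname{Var}(\hat\beta_\eta)\le\frac{\|\psi_\eta\|_\infty^2}{T}+\frac1{T^2}\sum_{t\ne s}\operatorname{Cov}\{\psi_\eta(\mathbf X_t),\psi_\eta(\mathbf X_s)\},$$

so $N_T(\psi_\eta)\to0$ by Assumption 2. Hence $N_T(p)\to0$ for every finite linear combination $p$ of the $\psi_\eta$.

Now let $g(\mathbf y)=I\{\mathbf y\le\mathbf x\}$, and let $g_R\in L_2(\mathbb R^d)$ be its product with the indicator of $[-R,R]^d$. By the triangle and Cauchy–Schwarz inequalities,

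$$\limsup_{T\to\infty}N_T(g)\le2\int|g-p|f\le2P(\mathbf X_1\notin[-R,R]^d)+2\|f\|_2\,\|g_R-p\|_2.$$

Since $\{\psi_\eta\}$ is a basis of $L_2(\mathbb R^d)$, the right side is made arbitrarily small by choosing first $R$ and then $p$. ∎

**Proof of Theorem 2.** Fix an integer $m\ge2$. As $F_i$ is continuous, there are grid points $-\infty=z_{i,0}<z_{i,1}<\dots<z_{i,m}=\infty$ with $F_i(z_{i,k})=k/m$. Let $D_T$ be the maximum of $|F_T-F|$ over the product of these $d$ grids. This is a fixed finite set, so $ED_T\to0$ by Theorem 1.

Put $h=L2^{-\min_iJ_i}$, and take $T$ so large that $2h$ is less than every gap $z_{i,k}-z_{i,k-1}$. Given $\mathbf x\in\mathbb R^d$, let $a_i$ be the largest point of the $i$-th grid with $a_i\le x_i-h$, and $b_i$ the smallest with $b_i\ge x_i+h$. At most one grid point lies strictly between them, so $F_i(b_i)-F_i(a_i)\le2/m$. By (1) and (2),

$$F(\mathbf a)\le F(\mathbf x)\le F(\mathbf b)\le F(\mathbf a)+2d/m. \tag{7}$$

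If $\mathbf X_t\le\mathbf a$, every factor of $W_t(\mathbf x)$ in (6) equals one, by (4) and (5). If $X_{it}>b_i$ for some $i$, the $i$-th factor is zero, by (4). In the remaining case we use $|W_t(\mathbf x)|\le M$. Thus

$$|W_t(\mathbf x)-I\{\mathbf X_t\le\mathbf a\}|\le M\big(I\{\mathbf X_t\le\mathbf b\}-I\{\mathbf X_t\le\mathbf a\}\big).$$

Averaging over $t$ and using (7),

$$|\hat F_J(\mathbf x)-F_T(\mathbf a)|\le M\{F_T(\mathbf b)-F_T(\mathbf a)\}\le M(2D_T+2d/m).$$

Again by (7), $|F_T(\mathbf a)-F(\mathbf x)|\le D_T+2d/m$. Neither bound depends on $\mathbf x$, so

$$\Delta_T\le2(M+1)(D_T+d/m). \tag{8}$$

Take expectations, let $T\to\infty$, and then let $m\to\infty$. ∎

**Proof of Theorem 3.** Letting all coordinates but the $i$-th tend to $+\infty$ in (6), and using (5), we get $\sup_y|\hat F_{i,J_i}(y)-F_i(y)|\le\Delta_T$.

The function $\hat F_{i,J_i}$ need not be monotone, but it is continuous, equal to zero far to the left and equal to one far to the right. The first point $\hat x_i$ at which it reaches $u_i\in(0,1)$ is therefore finite, and $\hat F_{i,J_i}(\hat x_i)=u_i$. Hence $|F_i(\hat x_i)-u_i|\le\Delta_T$. By (1) and (2),

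$$|\hat C_J(\mathbf u)-C(\mathbf u)|\le|\hat F_J(\hat{\mathbf x})-F(\hat{\mathbf x})|+\sum_{i=1}^d|F_i(\hat x_i)-u_i|\le(d+1)\Delta_T.$$

The supremum over $\mathbf u$ is measurable, since $\hat F_J$ is continuous and $\hat x_i$ is left-continuous in $u_i$, so that rational $\mathbf u$ suffice. The last assertion now follows from Theorem 2. ∎
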